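\documentclass[conference,10pt,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{When Quantization Changes the Decay of the\\ Multiple-Round Secret-Key Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study secret key (SK) agreement with two-way public discussion when a satellite broadcasts a uniform bit to Alice, Bob, and an eavesdropper (Eve) over independent channels. For arbitrary channels, we prove that the SK capacity equals the mutual information between Alice's and Bob's observations up to a factor that depends only on Eve's bit error probability, provided that this probability is positive. Fix such an Eve, and let Alice and Bob suffer additive noise scaled by $\sqrt Q$, with a density that is continuous and positive at zero. The capacity with hard decisions is then $\Theta(1/Q^2)$, so the upper bound of G\"unl\"u, Maurer, and Ribeiro has the right order. For Gaussian noise, they conjectured that the unquantized capacity decays at most linearly. Among the above densities of bounded variation, we show that this happens if and only if the density has a jump. The best scalar quantizers lose at most a squared logarithmic factor, and this loss occurs. Finally, for Gaussian noise, i.i.d.\ power-limited inputs, and an Eve with a fixed finite quantizer, we prove the conjectured separation with exact constants and find the peak power that it requires.
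\end{abstract}

\section{Introduction}
In the source model for secret key (SK) agreement \cite{Mau93,AC93}, Alice, Bob, and Eve observe independent and identically distributed (i.i.d.) copies of dependent random variables. Alice and Bob use a public channel to agree on a key about which Eve learns almost nothing. For finite alphabets, weak and strong secrecy give the same SK capacity \cite{MW00}. The capacity is unknown in general. Conditions for it to be positive are given in \cite{MW99,GGK20}.

The standard example is the satellite setting, where the three observations are independent noisy versions of one random bit. Interaction yields a positive rate there even when Eve has the best channel, for instance through the repetition protocol \cite{Mau93} or the parity check protocol \cite{Mau92,GM94}. For binary symmetric channels (BSCs) whose noise level the satellite may tune, the best rate is of order $1/Q^2$ when Eve's channel capacity is $Q$ times that of Alice and Bob \cite{JMR18}. For Gaussian channels with binary phase shift keying (BPSK), soft decisions are shown in \cite{NWMU09} to raise the achievable rate. With $Q$ defined as a ratio of noise variances, G\"unl\"u, Maurer, and Ribeiro \cite{GMR21} prove that the capacity is $O(1/Q^2)$ if Alice and Bob keep only the signs of their observations. They conjecture that without quantization it decays at most linearly.

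We determine when such a separation occurs. Our main tool is a lower bound that, for any fixed Eve who errs with positive probability, matches the upper bound $I(X;Y)$ up to a constant factor. It holds uniformly over all binary-input channels to Alice and Bob, which may be unequal, asymmetric, and arbitrarily weak. For BPSK with additive noise, it shows that the bound of \cite{GMR21} has the right order, and it identifies the noise densities for which hard decisions change the order. The Gaussian density is not one of them, but every truncated Gaussian density is. We also find the worst-case loss of the best scalar quantizers. We then return to Gaussian noise and to the quantizing Eve of \cite[Theorem 1]{GMR21}, and show that the separation appears, with exact constants, once BPSK is replaced by i.i.d.\ inputs of bounded average power and large enough peak power.

Several ingredients are borrowed. The yield of the parity check protocol is counted as in \cite{GM94,JMR18}. Comparing Eve's Chernoff information with the legitimate error exponent, and hiding a bit in the order of two symbols, come from \cite{GGK20}. Hellinger distances of irregular location families are classical \cite{IH81}, and their preservation by quantizers is taken from \cite{BNOP21,PJL}. The last result uses flash signaling \cite{Ver02}, whose interplay with one-bit receivers is studied in \cite{KL13}. The use of an eavesdropper's limited converter for secrecy appears in \cite{SGP13}.

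\section{Problem Definition and Main Results}
Alice, Bob, and Eve observe $n$ i.i.d.\ copies of $X$, $Y$, and $Z$, respectively. Alice and Bob have private randomness and may exchange any finite number of authenticated public messages, which together form $F$. They then compute keys $K_A,K_B\in\mathcal K$. Rates are in nats, and $h$ is the binary entropy function.

\begin{defn}
A rate $r$ is achievable if for every $\delta>0$ there is a protocol with $\ln|\mathcal K|\geq nr$ and
\begin{alignat*}{2}
&\Pr[K_A\neq K_B]\leq\delta&&\qquad(\text{reliability})\\
&H(K_A)\geq\ln|\mathcal K|-\delta&&\qquad(\text{uniformity})\\
&I(K_A;F,Z^n)\leq\delta&&\qquad(\text{strong secrecy}).
\end{alignat*}
The SK capacity $S=S(X;Y\|Z)$ is the supremum of the achievable rates.
\end{defn}

We use the bounds \cite{Mau93,AC93,MW00}
\begin{align}
S&\leq\min\{I(X;Y),I(X;Y|Z)\},\label{eq:upper}\\
S&\geq I(X;Y)-I(X;Z),\label{eq:oneway}
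\end{align}
the second only for finite alphabets. Degrading $Z$ cannot decrease $S$, and processing $X$ or $Y$ locally cannot increase it. Suppose that a public protocol turns $m$ symbols of a finite source into a new pair of observations and a public outcome $J$. Let $S_j$ be the capacity of the new pair given $J=j$, against Eve's entire view. Running the protocol on many blocks and sorting them by outcome gives
\begin{equation}\label{eq:split}
S\geq\frac1m\sum_j\Pr[J=j]\,S_j.
\end{equation}

In a \emph{binary satellite source}, $R$ is uniform on $\{\pm1\}$ and $X,Y,Z$ are independent given $R$. Let $\gamma\leq1/2$ be the smallest error probability with which $R$ can be guessed from $Z$. If $P_\pm$ is the density of $X$ given $R=\pm1$, define
\begin{equation}\label{eq:Delta}
\Delta_X=\E\big[\E[R|X]^2\big]=\frac12\int\frac{(P_+-P_-)^2}{P_++P_-},
\end{equation}
and define $\Delta_Y$ likewise. We measure the Hellinger distance between finite measures as $d(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. Comparing integrands gives
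\begin{equation}\label{eq:hell}
\tfrac12\,d(P_+,P_-)^2\leq\Delta_X\leq d(P_+,P_-)^2.
\end{equation}

In the \emph{additive BPSK model},
\[
X=wR+\sqrt Q\,N_A,\qquad Y=wR+\sqrt Q\,N_B,
\]
where $N_A,N_B$ are independent with a density $p$ that is continuous and positive at zero. The amplitude $w$ is chosen publicly from a bounded set $\cW\subset(0,\infty)$. Eve's channel may depend on $w$ but not on $Q$, and we assume that $\gamma>0$ for some $w\in\cW$. For Gaussian $p$, taking $Z=wR+N_E$ with $N_E\sim p$, or its sign, gives the two models of \cite{GMR21}. We write $S_\cW(Q)$ for the supremum of $S$ over $w\in\cW$, and $S^q_\cW(Q)$ for the same quantity with $X_q=\sgn X$ and $Y_q=\sgn Y$ in place of $X$ and $Y$. The Fisher information of $p$ is $\mathcal J(p)=4\|(\sqrt p)'\|_2^2$, which is infinite unless $\sqrt p$ has a weak derivative in $L^2$.

\subsection{Main Results}
Theorem~\ref{thm:main} is proved in Section~\ref{sec:lower}, Theorems~\ref{thm:noise} and~\ref{thm:levels} in Section~\ref{sec:quant}, and Theorem~\ref{thm:flash} in Section~\ref{sec:flash}.

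\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that every binary satellite source with $\gamma>0$ satisfies
\[
e^{-C/\gamma^2}\Delta_X\Delta_Y\leq S\leq I(X;Y)\leq\Delta_X\Delta_Y.
\]
\end{thm}

\begin{remark}
Since $\Delta_X/2\leq I(R;X)\leq\Delta_X\ln2$, the capacity against a fixed Eve has the order of the product $I(R;X)I(R;Y)$. Some dependence on $\gamma$ is necessary, because $S\leq H(R|Z)\leq h(\gamma)$. We have not optimized it.
\end{remark}

\begin{thm}\label{thm:noise}
In the additive BPSK model, the following hold as $Q\to\infty$.
\begin{enumerate}
\item[(a)] $S^q_\cW(Q)=\Theta(1/Q^2)$.
\item[(b)] If $\mathcal J(p)<\infty$, then $S_\cW(Q)=\Theta(1/Q^2)$. Otherwise $Q^2S_\cW(Q)\to\infty$.
\item[(c)] Let $p$ have bounded variation. Then $S_\cW(Q)=\Theta(1/Q)$ if $p$ has a jump, and $S_\cW(Q)=o(1/Q)$ if it has none.
\end{enumerate}
\end{thm}

Hard decisions therefore change the order of the capacity exactly when the Fisher information is infinite. The linear decay conjectured in \cite{GMR21} fails for Gaussian noise. It holds for uniform noise and for Gaussian noise truncated at any fixed number of standard deviations.

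We next allow better quantizers. Let $S^{(D)}$ be the supremum of $S(\phi_A(X);\phi_B(Y)\|Z)$ over all maps $\phi_A,\phi_B$ that take at most $D\geq2$ values. These maps may depend on the channels.

\begin{thm}\label{thm:levels}
There is $c(\gamma)>0$ such that every binary satellite source with $\gamma>0$ and $S>0$ satisfies
\begin{equation}\label{eq:levels}
S^{(D)}\geq c(\gamma)\min\Big\{1,\frac{D}{\ln(2/S)}\Big\}^2S.
\end{equation}
This is tight up to the constant. In the additive BPSK model with $p(x)=(1-|x|)_+$ and a fixed $w$ for which $\gamma>0$, we have $S=\Theta(Q^{-2}\ln^2Q)$, whereas $S^{(D)}\leq64D^2w^4/Q^2$ for all $D$ and all $Q\geq9w^2$.
\end{thm}

Thus, against a fixed Eve, $\log_2\ln(1/S)+O(1)$ bits per sample always retain a constant fraction of a small capacity $S$, and in the worst case this many are needed.

The last result concerns the \emph{power-limited Gaussian model}. The satellite sends i.i.d.\ real symbols $R$ from a public distribution with $\E R^2\leq\Gamma$ and $|R|\leq\Lambda$, where $\Gamma>0$ is fixed. Alice and Bob observe $X=R+\sqrt Q N_A$ and $Y=R+\sqrt Q N_B$. Eve observes $Z=\phi(R+N_E)$. The noises are independent standard Gaussians, and $\phi$ is a quantizer with finitely many thresholds that does not depend on $Q$, such as the sign. Let $\bar S(Q)$ be the supremum of $S$ over the input distributions, and let $\bar S^q(Q)$ be the same with $X_q,Y_q$ in place of $X,Y$.

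\begin{thm}\label{thm:flash}
In the power-limited Gaussian model, let $Q\to\infty$ with $\Lambda\to\infty$ and $\Lambda^2/(Q\ln Q)\to\beta\in[0,\infty]$. Then
\begin{align}
Q^2\bar S^q(Q)&\to\frac{2\Gamma^2}{\pi^2},\label{eq:flashq}\\
Q\bar S(Q)&\to\Gamma\min\Big\{\frac12,\Big(1-\frac1\beta\Big)_+\Big\}.\label{eq:flashu}
\end{align}
\end{thm}

The conjectured separation holds in this model if and only if $\beta>1$. For $\beta\geq2$, the key rate is asymptotically the whole channel capacity $\Gamma/(2Q)$ of Alice's link.

\begin{remark}
Eve's quantizer is essential for \eqref{eq:flashu}. From $R+N_E$ she could generate $k=\lfloor Q\rfloor$ conditionally independent copies $X_1,\dots,X_k$ of Alice's observation. By \eqref{eq:upper}, each term of
\[
\sum_{j=0}^{k-1}I(X_{j+1};Y|X_1,\dots,X_j)\leq I(R;Y)\leq\frac{\Gamma}{2Q}
\]
would be at least $S$, so $S\leq\Gamma/(2Q\lfloor Q\rfloor)$. This is the usual monogamy argument \cite{KW04}. Note also that Theorem~\ref{thm:flash} does not cover a satellite that concentrates its energy in announced bursts.
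\end{remark}

\section{SK Capacity Lower Bound}\label{sec:lower}
We first show that a pair of bits with correlation $\rho$ yields a key rate of order $\rho^2$, provided that Eve's view satisfies a Hellinger distance condition. We then build such a pair from two unequal BSCs. Finally, we reduce arbitrary channels to BSCs.

\begin{lem}[Parity check protocol \cite{Mau92,GM94,JMR18}]\label{lem:pc}
Let $(A,B,V)$ be a finite source with $A$ and $B$ uniform on $\{\pm1\}$, and let $m$ be a power of two. Condition $m$ independent copies $(A_i,B_i,V_i)$ on $A_1B_1=\dots=A_mB_m$, and put $\tilde V=(V_i,A_1A_i)_{i\leq m}$. Then
\[
S(A;B\|V)\geq m^{-2}\big[H(A_1|\tilde V)-H(A_1|B_1)\big].
\]
\end{lem}
\begin{IEEEproof}
Given two symbols, Alice publishes $A_1A_2$ and Bob publishes $B_1B_2$. They keep $(A_1,B_1)$ if these agree, which has probability at least $1/2$. By \eqref{eq:split}, the capacity is at least one quarter of that of the new source. Repeating this $\log_2m$ times produces $(A_1,B_1,\tilde V)$, to which we apply \eqref{eq:oneway}.
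\end{IEEEproof}

Under this conditioning, the signs $A_1A_i$ for $i\geq2$ are uniform and independent of $(A_1,B_1)$. If $\rho=\E[AB]$ and $q=(1-\rho)/(1+\rho)$, then $\Pr[A_1\neq B_1]=q^m/(1+q^m)$.

\begin{lem}\label{lem:gap}
Let $(A,B,V)$ be a finite source with $A,B\in\{\pm1\}$, and let $\mu_\pm(v)=\Pr[A=B=\pm1,V=v]$. Suppose that $\rho=\E[AB]\in(0,1/2]$ and
\begin{equation}\label{eq:gap}
d(\mu_+,\mu_-)^2\leq(1-\eta)\rho
\end{equation}
for some $\eta\in(0,1]$. Then, with $T=64/\eta^2$,
\[
S(A;B\|V)\geq\frac{e^{-6T}}{4T^2}\,\rho^2.
\]
\end{lem}
\begin{IEEEproof}
Alice publishes a uniform sign $\xi$, and we replace $(A,B,V)$ by $(\xi A,\xi B,(V,\xi))$. This preserves $\rho$ and $d(\mu_+,\mu_-)$ and makes both bits uniform. Let $P_\pm$ be the law of Eve's view given $A=B=\pm1$, and let $b=\sum\sqrt{P_+P_-}$. Then $d(\mu_+,\mu_-)^2=(1+\rho)(1-b)$, so \eqref{eq:gap} gives
\begin{equation}\label{eq:bq}
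\frac bq\geq1+\frac{2\eta\rho}{1-\rho}\geq e^{\eta\rho}.
\end{equation}
Let $L=\ln(P_+/P_-)$, and let $\E_*$ be expectation under $\sqrt{P_+P_-}/b$. Changing the sign of $\xi$ shows that $L$ is symmetric under this law. Moreover,
\[
(\sqrt{P_+}-\sqrt{P_-})^2=4\sqrt{P_+P_-}\sinh^2\tfrac L4\geq\tfrac14\sqrt{P_+P_-}\,L^2.
\]
Hence $\E_*L^2\leq8(1-b)/b\leq8(1-q)/q\leq32\rho$.

Apply Lemma~\ref{lem:pc} with $t=m\rho\in[T,2T)$. Given $A_1=B_1$ and the published signs, Eve's smallest error probability for $A_1$ is
\[
\tfrac12\,b^m\,\E_*e^{-|L_1+\dots+L_m|/2}\geq\tfrac12\,b^me^{-\sqrt{8t}},
\]
where the $L_i$ are independent copies of $L$ and we used Jensen's inequality. We have $\Pr[A_1=B_1]\geq1/2$ and $h(x)\geq2\ln2\cdot\min\{x,1-x\}$. Together with \eqref{eq:bq}, these give
\[
H(A_1|\tilde V)\geq\tfrac13\,q^me^{\eta t-\sqrt{8t}}.
\]
On the other hand, $h(x)\leq x\ln(e/x)$, which increases on $(0,1]$, and $\ln(1/q)\leq3\rho$. Therefore
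\[
H(A_1|B_1)\leq q^m(1+3t).
\]
For $t\geq T$ we have $\eta t-\sqrt{8t}\geq5\sqrt t$ and $e^{5\sqrt t}\geq6+9t$. The difference of the two entropies is thus at least $q^m\geq e^{-6T}$. Since $m^{-2}\geq\rho^2/(4T^2)$, the claim follows.
\end{IEEEproof}

If the BSCs to Alice and Bob have biases $a\geq b$, equalizing them by adding noise would give a rate of order $b^4$. To reach $a^2b^2$, Bob spreads one bit over about $a^2/b^2$ symbols, and Alice imitates his likelihood function with a randomized decision.

\begin{lem}\label{lem:bsc}
Consider a binary satellite source with $X,Y\in\{\pm1\}$, $\E[X|R]=aR$, and $\E[Y|R]=bR$. Let $Z$ be the output of an erasure channel with erasure probability $\delta\in(0,1]$. Then $S\geq e^{-C'/\delta^2}a^2b^2$ for an absolute constant $C'$.
\end{lem}
\begin{IEEEproof}
We may assume that $0<b\leq a$. Put
\[
\eps=\frac\delta{20},\quad m=\Big\lceil\frac{a^2}{b^2}\Big\rceil,\quad\sigma=\eps a,\quad b_0=\frac{\sigma}{\sqrt m}\leq b.
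\]
Bob adds noise to lower his bias to $b_0$. For a block of $m$ symbols, he draws a uniform sign $B$ and publishes $F_j=BY_j$. Let $U_j=F_jR_j$. Given $B$, the $U_j$ are i.i.d.\ with mean $b_0B$. Multiplying by $F_j$, Alice obtains the output $X_j'$ of a BSC with bias $a$ and input $U_j$. In the same way, Eve obtains the output $V$ of the erasure channel with input $U=(U_1,\dots,U_m)$. The string $F$ is independent of $(B,U,X',V)$ and can be ignored.

Let $\tan\lambda=\eps/\sqrt m$ with $\lambda\in(0,\pi/2)$. Alice outputs a random sign $A$ with $\E[A|X']=\sin(\lambda\sum_jX'_j)$. Since
\[
\E[e^{\mathrm i\lambda X_j'}|U]=(1+\mathrm ib_0U_j)\cos\lambda,
\]
we have $\Pr[A=x,B=y,U=u]=2^{-m}f_x(u)g_y(u)$, where
\begin{align*}
f_x(u)&=\frac12\Big(1+x\kappa\,\Ima\prod_j(1+\mathrm ib_0u_j)\Big),\\
g_y(u)&=\frac12\prod_j(1+yb_0u_j),
\end{align*}
and $\kappa=\cos^m\lambda\in[1-\eps^2/2,1]$.

Expand $f_x$ and $g_x$ in monomials of $u$. Their constant terms agree, their linear coefficients differ by $(1-\kappa)b_0/2$, and their coefficients of degree $k\geq2$ differ by at most $b_0^k$. Also $\sum_{k\geq2}\binom mkb_0^{2k}\leq\sigma^4\leq\eps^2\sigma^2$. With $\E_0$ denoting the average over uniform $u$, Parseval's identity gives
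\begin{equation}\label{eq:parseval}
\E_0(f_x-g_x)^2\leq2\eps^2\sigma^2.
\end{equation}
It also shows that $\rho=\E[AB]=\E_0(f_+-f_-)(g_+-g_-)$ satisfies $|\rho-\kappa\sigma^2|\leq\sigma^4$. Hence
\begin{equation}\label{eq:rho}
(1-2\eps^2)\sigma^2\leq\rho\leq\tfrac12.
\end{equation}

We now verify \eqref{eq:gap}. The measure $\mu_x$ is the image of $2^{-m}f_xg_x$ under the erasure channel. Let $\nu_x$ be the image of $2^{-m}g_x^2$. Since $(\sqrt{fg}-g)^2\leq(f-g)^2$ for $f,g\geq0$, data processing and \eqref{eq:parseval} give $d(\mu_x,\nu_x)\leq\sqrt2\,\eps\sigma$.

Each $4\nu_x$ is a product measure whose factors have mass $1+b_0^2$. The Bhattacharyya coefficient between corresponding factors of $4\nu_+$ and $4\nu_-$ is $(1-\delta)(1-b_0^2)+\delta(1+b_0^2)$. Therefore
\begin{align*}
d(\nu_+,\nu_-)^2&=\tfrac12\Big[(1+b_0^2)^m-\big(1+b_0^2-2(1-\delta)b_0^2\big)^m\Big]\\
&\leq(1-\delta)\sigma^2e^{\sigma^2}.
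\end{align*}
The triangle inequality now yields
\[
d(\mu_+,\mu_-)\leq\sigma\big(\sqrt{1-\delta}\,e^{\eps^2/2}+3\eps\big)\leq(1-0.3\delta)\sigma.
\]
Since $(1-0.3\delta)^2\leq1-0.51\delta\leq(1-\delta/2)(1-2\eps^2)$, it follows from \eqref{eq:rho} that \eqref{eq:gap} holds with $\eta=\delta/2$. Finally, $m\leq2a^2/b^2$ and \eqref{eq:rho} give $\rho^2/m\geq\eps^4a^2b^2/4$. Lemma~\ref{lem:gap} and \eqref{eq:split} complete the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The density of $P_{XY}$ with respect to $P_X\times P_Y$ is $1+\E[R|X]\,\E[R|Y]$. The $\chi^2$ divergence between these laws is thus $\Delta_X\Delta_Y$. It bounds $I(X;Y)$ from above, and \eqref{eq:upper} gives the upper bounds.

For the lower bound, note that the two conditional laws of $Z$ have a common part of mass $2\gamma$. So $Z$ is a degraded version of an erasure channel output with erasure probability $2\gamma$, and we give that output to Eve.

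Alice rounds $\E[R|X]$ to a finite grid that is fine enough to retain half of $\Delta_X$. With probability $1/2$, she then replaces her symbol by an independent one with the same law. Call the result $X$ again. It is finite, and
\[
P(x|r)=P(x)(1+r\alpha(x)),
\]
where $|\alpha|\leq1/2$, $\E\alpha(X)=0$, and $\E\alpha(X)^2\geq\Delta_X/8$.

Alice now draws an independent copy $\tilde X$ and a uniform sign $A$, and sets $X_A=X$ and $X_{-A}=\tilde X$. With probability $\sqrt{3/4}\big/\sqrt{1-\alpha(X)^2}$ she publishes $J=(X_+,X_-)$. Otherwise she announces that the symbol is discarded. For $j=(x_+,x_-)$, put $\omega_j=P(x_+)P(x_-)$ and write $\artanh\alpha(x_\pm)=u_j\pm v_j$, so that $|u_j|\leq\frac12\ln3$. Then
\begin{align*}
\Pr[J=j,A=s\,|\,R=r]&=\tfrac{\sqrt3}4\,\omega_je^{r(u_j+sv_j)}\\
&=\pi_j(r)\,\frac{1+sra_j}2,
\end{align*}
where $a_j=\tanh v_j$ and $\pi_j(r)=\frac{\sqrt3}2\omega_je^{ru_j}\cosh v_j$. Given $J=j$, the bit $A$ is therefore the output of a BSC with bias $a_j$. Furthermore,
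\[
\pi_j(r)\geq\omega_j/2,\qquad\pi_j(r)/\pi_j(-r)\leq3.
\]
Since $|\tanh(u+v)-\tanh(u-v)|\leq2|\tanh v|$, we also have
\begin{equation}\label{eq:avg}
\sum_j\omega_ja_j^2\geq\tfrac14\E\big(\alpha(X)-\alpha(\tilde X)\big)^2\geq\Delta_X/16.
\end{equation}
Bob does the same and obtains $J'$, $B$, $\omega'_k$, and $b_k$.

The event $(J,J')=(j,k)$ has probability at least $\omega_j\omega'_k/4$. Given this event, each value of $R$ has probability at least $1/10$, so Eve's error probability is at least $\gamma/5$. Multiply $R$, $A$, and $B$ by a public uniform sign. This gives a binary satellite source with biases $a_j$ and $b_k$, in which Eve's view is a degraded version of an erasure channel output with $\delta=2\gamma/5$. By Lemma~\ref{lem:bsc}, \eqref{eq:split}, and \eqref{eq:avg},
\[
S\geq e^{-C'/\delta^2}\sum_{j,k}\frac{\omega_j\omega'_k}4\,a_j^2b_k^2\geq\frac{e^{-C'/\delta^2}}{1024}\,\Delta_X\Delta_Y,
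\]
which proves the theorem.
\end{IEEEproof}

\section{Effects of Quantization for BPSK}\label{sec:quant}
In the additive BPSK model, put $\theta=w/\sqrt Q$ and
\[
G(\theta)=\int\big(\sqrt{p(x-\theta)}-\sqrt{p(x+\theta)}\big)^2dx.
\]
By Theorem~\ref{thm:main} and \eqref{eq:hell}, we have $S\leq G(\theta)^2$ for every $w$, and $S=\Theta(G(\theta)^2)$ for every fixed $w$ with $\gamma>0$. As $\cW$ is bounded, $\theta\to0$ uniformly over $\cW$. It thus suffices to study small $\theta$.

\begin{IEEEproof}[Proof of Theorem~\ref{theo:dummy}]
\end{IEEEproof}
\end{document}

That draft broke off at the start of the proof of Theorem 2. The paper continues below from that proof, replacing the empty proof environment and the closing line above.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:noise}]
(a) The two probabilities $\Pr[X_q=1|R=\pm1]$ tend to $\Pr[N_A>0]\in(0,1)$. They differ by $\Pr[|N_A|<\theta]\sim2p(0)\theta$. Hence $\Delta_{X_q}=\Theta(\theta^2)$ by \eqref{eq:Delta}, and Theorem~\ref{thm:main} applies.

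(b) Let $\psi$ be the unitary Fourier transform of $\sqrt p$. By Plancherel's identity,
\[
G(\theta)=4\int\sin^2(\theta s)|\psi(s)|^2ds,\quad\mathcal J(p)=4\int s^2|\psi(s)|^2ds.
\]
So $G(\theta)\leq\mathcal J(p)\theta^2$, and Fatou's lemma gives $G(\theta)/\theta^2\to\mathcal J(p)\in(0,\infty]$.

(c) Let $\TV$ denote total variation. We have
\begin{equation}\label{eq:tv}
G(\theta)\leq\|p(\cdot-\theta)-p(\cdot+\theta)\|_1\leq2\theta\TV(p).
\end{equation}
Suppose that the one-sided limits of $p$ differ at $x_0$. On $|x-x_0|<\theta$, the integrand of $G$ tends uniformly to a positive constant, so $G(\theta)=\Theta(\theta)$.

If $p$ has no jump, we may take it continuous. It then vanishes at infinity and has a modulus of continuity $\omega$. For $\eps>0$, write $\sqrt p=\sqrt{p\wedge\eps}+\sqrt{p\vee\eps}-\sqrt\eps$. We bound the first term as in \eqref{eq:tv}. For the second we use $(\sqrt a-\sqrt b)^2\leq(a-b)^2/(4\eps)$ for $a,b\geq\eps$. This gives
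\[
\frac{G(\theta)}\theta\leq4\TV(p\wedge\eps)+\frac{\omega(2\theta)}\eps\TV(p).
\]
By Banach's indicatrix formula, $\TV(p\wedge\eps)=\int_0^\eps n(y)\,dy$, where $n(y)=\#\{x:p(x)=y\}$ is integrable on $(0,\infty)$. Letting $\theta\to0$ and then $\eps\to0$ shows that $G(\theta)=o(\theta)$.
\end{IEEEproof}

\begin{remark}
Every exponent in $(0,2)$ occurs. Take $p(x)\propto(1-|x|)^\nu$ on $|x|<1$, with $-1<\nu<1$. The points within $2\theta$ of $\pm1$ contribute $\Theta(\theta^{1+\nu})$ to $G$, and the others contribute $O(\theta^2\int_\theta^1u^{\nu-2}du)=O(\theta^{1+\nu})$. Hence $S_\cW(Q)=\Theta(Q^{-1-\nu})$, while $S^q_\cW(Q)=\Theta(Q^{-2})$.
\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:levels}]
We use \cite[Corollary 3.4]{PJL}; see also \cite{BNOP21}. It states that for two laws on a finite set with squared Hellinger distance $d^2>0$, and for every $D\geq2$, some deterministic $D$-level quantizer leaves a squared Hellinger distance of at least
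\[
\frac{d^2}{1800\max\{1,\log(4/d^2)/D\}}.
\]
Apply this after a finite quantization that retains half of $\Delta_X$. By \eqref{eq:hell} and Theorem~\ref{thm:main}, we have $d^2\geq\Delta_X/2\geq S/2$. Also $S\leq\ln2$. We obtain $\phi_A$ with
\[
\Delta_{\phi_A(X)}\geq c_0\min\{1,D/\ln(2/S)\}\,\Delta_X
\]
for an absolute constant $c_0>0$, and likewise $\phi_B$. Theorem~\ref{thm:main} for the quantized source, together with $\Delta_X\Delta_Y\geq S$, gives \eqref{eq:levels}.

For the example, let $\theta\leq1/3$ and $P_\pm(x)=p(x\mp\theta)$. On $\theta\leq|x|\leq1-\theta$ we have $|P_+-P_-|=2\theta$ and $P_++P_-=2(1-|x|)$. The remaining points contribute $O(\theta^2)$ to \eqref{eq:Delta}. Thus $\Delta_X=2\theta^2\ln(1/\theta)+O(\theta^2)$, which gives the order of $S$.

On the support $|x|\leq1+\theta$, we have $|P_+-P_-|\leq2\theta$ and $P_++P_-\geq1+\theta-|x|$. Consider a quantizer cell $\mathcal C$ that meets the support in a set of Lebesgue measure $\ell$. Then
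\[
|P_+(\mathcal C)-P_-(\mathcal C)|\leq2\theta\ell,\qquad P_+(\mathcal C)+P_-(\mathcal C)\geq\ell^2/4.
\]
Each cell therefore contributes at most $8\theta^2$ to \eqref{eq:Delta}, so $S^{(D)}\leq(8D\theta^2)^2$.
\end{IEEEproof}

\section{Effects of Quantization for\\ Power-Limited Inputs}\label{sec:flash}
We need the following estimate, which says that rare Gaussian shifts below the level $\sqrt{2\ln Q}$ barely change the output law. This level is familiar from sparse detection \cite{DJ04}. Below, $N$ is an independent standard Gaussian.

\begin{lem}\label{lem:sparse}
Fix $c>0$ and $0<\kappa<2$. Uniformly over random variables $M$ with $\E M=0$, $\E M^2\leq c/Q$, and $M^2\leq\kappa\ln Q$,
\[
I(M;M+N)=\tfrac12\E M^2-o(1/Q).
\]
\end{lem}
\begin{IEEEproof}
We have $I(M;M+N)=\frac12\E M^2-D(P_{M+N}\|P_N)$. Since $\E M=0$, the density of $P_{M+N}$ with respect to $P_N$ is $\Psi=1+\E\psi_M$, where $\psi_u(y)=e^{uy-u^2/2}-1-uy$.

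Choose $s\in(1,2)$ with $s\kappa<2$, and take norms in $L^s(P_N)$. For $|u|\leq1$, we have $\|\psi_u\|_s^2\leq e^{u^2}-1-u^2\leq u^4$. For $|u|>1$, we have $\|\psi_u\|_s\leq e^{(s-1)u^2/2}+1+|u|$. In both cases $\|\psi_u\|_s\leq3u^2e^{(s-1)u^2/2}$, so Minkowski's inequality gives
\[
\|\Psi-1\|_s\leq3c\,Q^{-1+(s-1)\kappa/2}.
\]
There is a constant $C_s$ with $x\ln x-x+1\leq C_s|x-1|^s$ for all $x\geq0$. The divergence is therefore $O(Q^{-s+s(s-1)\kappa/2})$. The exponent is below $-1$ because $s\kappa<2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:flash}]
Let $\phi_0>0$ be the smallest probability of an output of $\phi$ when $R=0$.

\emph{Unquantized upper bound.} Put $M=(R-\E R)/\sqrt Q$, $v=\E M^2\leq\Gamma/Q$, and $I(t)=I(M;\sqrt tM+N)$. Conditional independence gives
\begin{equation}\label{eq:twoI}
I(X;Y)=2I(R;X)-I(R;X,Y)=2I(1)-I(2).
\end{equation}
We always have $I(X;Y)\leq I(1)\leq v/2$. If $\beta<\infty$, fix $0<t\leq2$ with $t\beta<2$. Since $M^2\leq(\beta+o(1))\ln Q$, Lemma~\ref{lem:sparse} gives $I(2)\geq I(t)=tv/2-o(1/Q)$. Hence
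\[
I(X;Y)\leq(1-t/2)\Gamma/Q+o(1/Q).
\]
Letting $t\to\min\{2,2/\beta\}$ and using \eqref{eq:upper} proves the upper bound in \eqref{eq:flashu}.

\emph{Unquantized lower bound.} We may assume that $\beta>1$. Fix $1<\kappa<\min\{\beta,2\}$ and put $w^2=\kappa Q\ln Q$. Let $R=w$ with probability $\tau=\Gamma/w^2$, and $R=0$ otherwise. This input is admissible for large $Q$. Lemma~\ref{lem:sparse} gives $I(1)\sim\Gamma/(2Q)$, while $I(2)\leq h(\tau)\sim\Gamma/(\kappa Q)$. Moreover,
\[
I(X;Z)\leq\E\,D(P_{Z|R}\|P_{Z|R=0})\leq\tau\ln(1/\phi_0)=o(1/Q).
\]
Apply \eqref{eq:oneway} to increasingly fine finite quantizations of $X$ and $Y$. By \eqref{eq:twoI}, we get $Q\bar S(Q)\geq\Gamma(1-1/\kappa)-o(1)$. Now let $\kappa\to\min\{\beta,2\}$.

\emph{Quantized upper bound.} Let $\vartheta=\E[X_q|R]=\erf(R/\sqrt{2Q})$. Then $\E\vartheta^2\leq2\Gamma/(\pi Q)$, and
\[
4P_{X_qY_q}(x,y)=(1+x\E\vartheta)(1+y\E\vartheta)+xy\Var\vartheta.
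\]
Hence $I(X_q;Y_q)=(\frac12+o(1))(\Var\vartheta)^2$ uniformly over the inputs. With \eqref{eq:upper}, this proves the upper bound in \eqref{eq:flashq}.

\emph{Quantized lower bound.} Fix $w$ with $\tau=\Gamma/w^2\leq1/2$. Let $R=\pm w$ with probability $\tau/2$ each, and $R=0$ otherwise. This input is admissible for large $Q$ because $\Lambda\to\infty$. With $\theta=\erf(w/\sqrt{2Q})$, the bits $X_q$ and $Y_q$ are uniform and have correlation $\rho=\tau\theta^2\sim2\Gamma/(\pi Q)$. The density of $P_{R|x,y}$ with respect to $P_R$ is
\[
1+\frac{(x+y)\vartheta+xy(\vartheta^2-\rho)}{1+xy\rho},
\]
so $\|P_{R|x,y}-P_R\|_1\leq8\tau\theta$. Every value of $Z$ has probability at least $\phi_0/2$. Bounding the divergence by $\chi^2$ gives
\[
D(P_{Z|x,y}\|P_Z)\leq128\tau\rho/\phi_0.
\]

Fix $t_0>0$ and apply Lemma~\ref{lem:pc} to $(X_q,Y_q,Z)$ with $t=m\rho\in[t_0,2t_0)$. The surviving bits have correlation $\tanh(m\artanh\rho)\geq\tanh t$, so $I(A_1;B_1)\geq\frac12\tanh^2t$. Given $(A_1,B_1)$ and the published signs, all $m$ pairs of bits are determined and Eve's $m$ symbols are independent. Therefore $I(A_1;\tilde V)\leq128\tau t/\phi_0$, and
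\[
\bar S^q(Q)\geq\rho^2\Big(\frac{\tanh^2t}{2t^2}-\frac{128\tau}{\phi_0t}\Big).
\]
Letting $Q\to\infty$, then $w\to\infty$, and then $t_0\to0$ proves \eqref{eq:flashq}.
\end{IEEEproof}

\section{Conclusion}
We determined the SK capacity of every binary satellite source up to a factor that depends only on Eve's positive error probability. In the additive BPSK model, the quadratic bound for hard decisions is tight in order. Soft decisions improve the order exactly when the noise has infinite Fisher information, and among densities of bounded variation they give linear decay exactly when the density has a jump. For Gaussian noise, i.i.d.\ power-limited inputs, and an Eve with a fixed finite quantizer, we found both the quadratic and the linear law with their constants.

The factor $e^{-C/\gamma^2}$ in Theorem~\ref{thm:main} is surely not optimal. We have not determined its true size, nor the constant in front of $1/Q^2$ for Gaussian noise with BPSK.

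\end{document}
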